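# Decoupled Scaling: Ordinal Embedding from Nearest-Neighbor Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how accurately a point cloud can be recovered from its nearest-neighbor lists. A sample of $n$ points is drawn from an unknown smooth density on an unknown convex body in $\mathbb R^d$. Each point reports its $k$ nearest neighbors in order, without distances. The goal is to locate every point, up to one global similarity.

For lists of sufficiently large polylogarithmic length, we determine the minimax error up to polylogarithmic factors. It is $n^{-1/6}$ when $d=3$ and $n^{-1/d}$ when $d\ge4$. In the plane it lies between two negative powers of $k$, so short lists give no polynomial rate in $n$. The obstruction in low dimension is a Möbius deformation that local comparisons barely detect, and the lower bound also covers unweighted nearest-neighbor graphs. A polynomial-time algorithm, *Decoupled Scaling*, attains the rates. It builds a coarse embedding and corrects it by a power series whose factors come from independent parts of the sample.

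**Keywords:** ordinal embedding, nearest neighbors, minimax rates, entrywise error, bias correction

## 1. Introduction and Motivation

Similarity data often arrive as short ranked lists. A search index returns the closest matches to each item, and a human subject can order a few similar objects without assigning numbers to them. Ordinal embedding seeks coordinates for the items from such data. Short lists raise two difficulties. First, they have no common unit of length, since neighborhoods shrink where the data are dense. Second, distant items are linked only through long chains of neighborhoods, along which small errors accumulate.

Existing guarantees for an unknown density avoid long chains by letting $k$ grow as a power of $n$. We study polylogarithmic $k$ and ask: (a) what is the best possible accuracy? (b) can it be reached in polynomial time?

### 1.1 Main Contributions

We identify the minimax exponent in every dimension $d\ge2$. For $\operatorname{polylog}(n)\le k\le n^{o(1)}$, the optimal uniform error is
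$$n^{-\gamma_d+o(1)},\qquad \gamma_d=\min\Big\{\frac1d,\ \frac12-\frac1d\Big\}.$$
The first exponent reflects the spacing of the sample. The second reflects uncertainty in how the unit of length varies across space.

We also give a polynomial-time estimator with this accuracy. It turns ranks into almost unbiased estimates of log-distances, and then into coordinates without introducing a nonlinear bias.

The exact dependence on $k$ is not resolved: our bounds differ by a fixed power of $k$.

### 1.2 Prior Art

Kleindessner and von Luxburg (2014) proved that ordinal embeddings are unique in the large-sample limit. The closest work is Arias-Castro (2017), which gives convergence rates. Its guarantee for comparisons within neighborhoods needs polynomially large $k$. That paper asks for the optimal rates from all comparisons, and for the smallest $k$ that permits consistency. Ellenberg and Jain (2019) found the worst-case exponent on the line when all triplets are observed. These papers analyze embeddings that reproduce the comparisons, whereas we allow any estimator.

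A second line of work starts from the unweighted nearest-neighbor graph. Von Luxburg and Alamgir (2013) proposed integrating local estimates of the gradient of the log-density, an idea that we use; see also Terada and von Luxburg (2014). Hashimoto, Sun and Jaakkola (2015) proved consistency for degrees $k\gg n^{2/(d+2)}(\log n)^{d/(d+2)}$. For a uniform density, Arias-Castro et al. (2021) bounded the relative error of long graph distances by order $(\log n/k)^{1/d}$, away from the boundary. None of these bounds decays polynomially in $n$ for polylogarithmic $k$. Reconstruction of random geometric graphs (Dani et al., 2022; Huang et al., 2026) is a different problem, because there the connection rule has one length scale everywhere.

Several of our tools are known. Chen and Suh (2015) obtained entrywise guarantees in ranking by refining a pilot estimate on held-out data. Evaluating Taylor terms on independent subsamples is used by Koltchinskii and Li (2023). Our pilot uses shortest paths, as in Isomap (Tenenbaum et al., 2000). Lemma 4 is a lattice form of the integral representations of Sobolev and Reshetnyak (see Reshetnyak, 1970).

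### 1.3 Organization and Notation

Section 2 gives the model, Section 3 the main results, and Section 4 the algorithm. Appendices A and B prove the upper and lower bounds. Appendix C records a concentration inequality.

We write $L=\log n$, $\langle z\rangle=1+|z|$, and $v_d$ for the volume of the unit ball. Constants $c,C$ and those in $O(\cdot)$ and $\asymp$ depend only on the model parameters $d,\kappa$, and may change between occurrences. Throughout, $n$ is sufficiently large.

## 2. Problem Setup

**Model and Assumptions.** Fix $d\ge2$ and a constant $\kappa\ge\kappa_0(d)$.

- *Density.* The class $\mathcal F$ consists of densities $f$ supported on a convex body $\Omega$ with $B(0,1/\kappa)\subset\Omega\subset\overline B(0,1)$. On $\Omega$, the function $\log f$ and its first and second derivatives are bounded by $\kappa$. Neither $f$ nor $\Omega$ is known.
- *Lists.* The points $x_1,\dots,x_n$ are independent with density $f$. For each $i$ we observe the indices of the $k$ points nearest to $x_i$, in order of distance.
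- *Neighborhood radius.* A list covers a distance of order $\rho=(k/n)^{1/d}$. We put $N=1/\rho$.

**Performance Metric.** The loss and the minimax risk are
$$\ell(\hat X,x)=\inf_S\max_i|S\hat X_i-x_i|,\qquad \mathcal R_{n,k}=\inf_{\hat X}\sup_{f\in\mathcal F}\mathbb E\,\ell(\hat X,x),$$
where $S$ ranges over similarities of $\mathbb R^d$. The loss never exceeds $1$.

## 3. Minimax Embedding Limits

Both bounds are expressed through
$$\Delta=\rho+\frac1{\rho\sqrt n}.$$

**Theorem 1 (Achievability).** *Let $(\log n)^{16d+25}\le k\le\sqrt n$. There is a polynomial-time algorithm, given the lists and $d,\kappa$, such that for every $f\in\mathcal F$, with probability at least $1-n^{-2}$,*
$$\ell(\hat X,x)\le C\Delta\log^5n .$$

**Theorem 2 (Minimax Lower Bound).** *Let $\log n\le k\le\sqrt n$. Then*
$$\mathcal R_{n,k}\ge k^{-C}\Delta .$$
*This holds even if $\Omega$ is known to be the unit ball and, for every $i$, the estimator is told the order of all pairwise distances among $x_i$ and its $k$ nearest neighbors.*

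**Corollary 3.** *If $(\log n)^{16d+25}\le k\le n^{o(1)}$, then $\mathcal R_{n,k}=n^{-\gamma_d+o(1)}$. If $k$ is also polylogarithmic, then $\mathcal R_{n,k}$ equals $n^{-\gamma_d}$ up to polylogarithmic factors.*

We note three consequences.

- **The plane.** For $d=2$ and $k$ as in Theorem 1, $k^{-C}\le\mathcal R_{n,k}\le Ck^{-1/2}\log^5n$. A polynomial rate in $n$ requires lists of polynomial length.
- **The critical dimension is four.** For $d\ge4$, polylogarithmic lists locate every point to within the sample spacing, up to logarithms. For $d=3$, the best accuracy is the square root of the spacing.
- **Unweighted graphs.** The lists determine the unweighted nearest-neighbor graph, so Theorem 2 applies to every method that uses that graph.

## 4. Embedding Scheme: Rank Counting Meets Decoupling

The algorithm has two stages. A pilot stage selects sample points that nearly form a cubic lattice. A refinement stage estimates their displacement from that lattice. We first introduce the lattice notation.

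- An open set $U\subset B(0,CN)$ is *admissible* if it contains the convex hull of $\{x\}\cup B(0,cN)$ for every $x\in U$.
- $\mathcal Z$ is the set of corners of the closed unit lattice cubes that meet $U$. The set $\mathcal E$ consists of ordered pairs of distinct corners of one such cube.
- For $e=(z,z')$, put $\vec e=z'-z$, $e^-=(z',z)$ and $\nabla_eu=u(z')-u(z)$. In distances, $e$ stands for $z$.
- $\tilde u$ is the multilinear interpolation of a function $u$ on $\mathcal Z$.

**Lemma 4.** *For admissible $U$, there are a probability density $\omega$ on $B(0,cN)$ and explicit kernels $K_0,K$ such that all $\psi:\mathcal Z\to\mathbb R$ and $u:\mathcal Z\to\mathbb R^d$ satisfy*
$$\psi(z)=\int\omega\tilde\psi+\sum_eK_0(z,e)\nabla_e\psi,\qquad u(z)=t(u)+A(u)z+\sum_eK(z,e)\,(\vec e\cdot\nabla_eu).$$
*Here $t(u)$ is a constant vector and $A(u)$ is the skew-symmetric part of $\int\omega\nabla\tilde u$. Moreover,*
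$$|K_0(z,e)|+|K(z,e)|\le C\langle z-e\rangle^{1-d},\qquad|\nabla_{e'}K(\cdot,e)|\le C\langle e'-e\rangle^{-d}.$$

We write $(Pv)(z)=\sum_eK(z,e)v_e$.

### 4.1 Algorithm: Decoupled Scaling

Set
$$\varepsilon=L^{-4},\quad\theta=\varepsilon^2,\quad\lambda=L^{8d+2},\quad J=\lceil L\rceil,\quad n_1=\frac n{4J+4},\quad h=c_*\rho,$$
where $c_*$ is a small constant. Let $\varphi=d^{-1}\log f$.

**1. Split.** Choose disjoint sets of indices with independent Poisson sizes. The *anchors* have expected number $\lambda\rho^{-d}$. The *probe groups* $g=0,\dots,J$ each have expected size $n_1$.

**2. Count.** For nearby anchors $a,b$, let $Z_g(a,b)$ be the number of probes of group $g$ that precede $b$ in the list of $a$. With $H(m)=\sum_{j\le m}1/j$ and Euler's constant $\gamma$, put
$$Y_g(a,b)=\frac1d\Big[H(Z_g(a,b))-\gamma-\log(n_1v_dh^d)\Big].$$
This estimates $\log(|x_a-x_b|/h)+\varphi(x_a)$.

**3. Pilot.** Using only the anchors and group $0$, compute a rough estimate $F$ of $\varphi$ up to a constant, an admissible set $U$, and an anchor $a(z)$ for each $z\in\mathcal Z$. Appendix A.3 gives the construction.

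**4. Remove the density.** For $g\ge1$ and $e=(z,z')$, put $G_g(e)=Y_g(a(z),a(z'))-F(a(z))$ and
$$\delta_g(e)=G_g(e)-\sum_{e'}K_0(z,e')\big[G_g(e'^-)-G_g(e')\big]-\log|\vec e|.\tag{1}$$

**5. Refine.** Define multilinear maps recursively, with products taken edge by edge:
$$T_j(\delta_1,\dots,\delta_j)=P\Big[\frac{2^{j-1}}{j!}|\vec e|^2\delta_1\cdots\delta_j-\frac12\sum_{m=1}^{j-1}\nabla T_m(\delta_1,\dots,\delta_m)\cdot\nabla T_{j-m}(\delta_{m+1},\dots,\delta_j)\Big].\tag{2}$$
Place the anchor $a(z)$ at
$$\hat X(z)=z+\sum_{j=1}^JT_j(\delta_1,\dots,\delta_j)(z).\tag{3}$$

**6. Output.** Give every other point the position of a selected anchor closest to it in the undirected nearest-neighbor graph.

### 4.2 Refinement: Control of the $\ell_\infty$ Error

We first explain (3) informally. If the displaced lattice $z+u(z)$ has edge lengths $|\vec e|\exp(\delta_e)$, then
$$\vec e\cdot\nabla_eu=\tfrac12|\vec e|^2\big(\exp(2\delta_e)-1\big)-\tfrac12|\nabla_eu|^2.\tag{4}$$
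Expanding the solution in powers of $\delta$ gives $\sum_jT_j(\delta,\dots,\delta)$. Inserting one noisy estimate of $\delta$ would create a bias on each edge, and this bias can add up over $N$ edges. Inserting independent estimates into the $j$ slots removes it. The following theorem makes this precise.

**Theorem 5.** *Let $U$ be admissible and let $k\le\sqrt n$. Suppose $y:\mathcal Z\to\mathbb R^d$ satisfies $|\nabla_ey-\vec e|\le C\varepsilon$, and put $\delta^*_e=\log(|\nabla_ey|/|\vec e|)$. Assume*
$$\delta_g=\delta^*+\beta+M\xi_g,\qquad g=1,\dots,J,$$
*where $\beta$ and $M$ are deterministic with $\|\beta\|_\infty\le C/N$ and $|M(e,e')|\le C\langle e-e'\rangle^{1-d}$. Assume the fields $\xi_g$ are independent, centered, bounded by $\sigma\le\varepsilon/L$, and have range of dependence $O(1)$. Then, with probability at least $1-n^{-5}$, some isometry $S$ satisfies*
$$\max_z|\hat X(z)-Sy(z)|\le CL^2\big(1+\sigma L^2N^{2-d/2}\big).$$

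### 4.3 Discussion

**Why the order matters.** The counts $Z_g(a,b)$ and $Z_g(b,a)$ refer to two balls of exactly the same radius. They therefore compare the densities at $x_a$ and $x_b$. This radius depends only on the anchors, so different probe groups are conditionally independent.

**Running time.** Recursion (2) involves only consecutive groups, so it needs $O(J^2)$ applications of $P$. The other steps are convex programs, shortest paths, linear algebra and integrals in fixed dimension. Inverse-polynomial numerical accuracy suffices, and we suppress rounding errors below.

## 5. Conclusion

Nearest-neighbor lists of polylogarithmic length determine a point cloud at the rate $n^{-\min\{1/d,\,1/2-1/d\}}$, up to logarithms, and this rate is attainable in polynomial time. It remains to find the sharp power of $k$, and to decide whether the same exponents are attainable when the order within each list is discarded.

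## Appendix A. Performance Guarantees for Decoupled Scaling

### A.1 Proof of Lemma 4

Let $\omega$ be a fixed smooth probability density, rescaled to have compact support in $B(0,cN)$. Put
$$m(x,y)=\int_0^1\omega\Big(x+\frac{y-x}t\Big)t^{-d-1}\,dt.$$
For $|x|\le CN$, the integrand vanishes unless $t\ge c|x-y|/N$, and each derivative costs a factor $C/(Nt)$. Derivatives of $m$ of order $j\le2$ are therefore $O(|x-y|^{-d-j})$. Also, $m(x,\cdot)$ has compact support in $U$ when $x\in U$.

Expand a smooth function $g$ about a point $w$, and average Taylor's formula against $\omega(w)$. For $x\in U$, the first- and second-order formulas give
$$g(x)=\int\omega g+\int m(x,y)\,\nabla g(y)(x-y)\,dy,$$
$$g(x)=\text{const}+\Big(\int\omega\nabla g\Big)x+\int m(x,y)\,\nabla^2g(y)[x-y,x-y]\,dy.$$
For a vector field with symmetrized gradient $E$,
$$\partial_j\partial_lg_i=\partial_jE_{il}+\partial_lE_{ij}-\partial_iE_{jl}.$$
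Substitute this into the second formula and integrate by parts. Then $g(x)$ equals a constant, plus the skew part of $\int\omega\nabla g$ applied to $x$, plus an integral of $E$. The kernel of that integral is $O(|x-y|^{1-d})$, and its $x$-gradient is $O(|x-y|^{-d})$. The term $(\int\omega E)x$ has been absorbed into it. Both representations extend to Lipschitz $g$ by mollification, and we apply them to $\tilde\psi$ and $\tilde u$.

Consider a chain of $O(1)$ cubes in which consecutive cubes share a face. If all *strains* $\vec e\cdot\nabla_eu$ on the chain vanish, then $u$ has the form $t+Az$, with $A$ skew, on each cube. Two such maps that agree on a face coincide. There are finitely many shapes of chains. Hence any bounded linear functional of the corner values that annihilates these maps is a combination of the strains with bounded coefficients.

This applies to the symmetrized gradient of $\tilde u$ at any point of a cube. Integrating cube by cube yields $K(z,e)$ and its two bounds for $z\in U$.

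Now let $z\in\mathcal Z\setminus U$. By admissibility, a cube with corner $z$ is joined to a cube $Q\subset U$ by a chain of $O(1)$ cubes meeting $U$. The difference between $u(z)$ and its affine extrapolation from $Q$ is a bounded combination of strains on this chain. This defines $K(z,e)$, with
$$K(z,e)=K(z_0,e)+O(\langle z-e\rangle^{-d})$$
for a corner $z_0$ of $Q$. Both bounds persist. The scalar case is the same, with differences in place of strains and constant extrapolation. ∎

### A.2 Proof of Theorem 5

**Multilinear bounds.** Put $\|v\|_z=\sum_e\langle z-e\rangle^{1-d}|v_e|$. Summing over dyadic shells gives
$$\sum_{e'}\langle z-e'\rangle^{1-d}\langle e'-e\rangle^{-d}\le CL\langle z-e\rangle^{1-d},\qquad\sum_{e'}\langle z-e'\rangle^{1-d}\langle e'-e\rangle^{1-d}\le CL\langle z-e\rangle^{2-d}.\tag{5}$$
Thus, for some $\Lambda=CL$,
$$\|\nabla Pv\|_\infty\le\Lambda\|v\|_\infty,\qquad\|\nabla Pv\|_z\le\Lambda\|v\|_z,\qquad|Pv(z)|\le\Lambda\|v\|_z.$$

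Define $t_j=\Lambda(d+\sum_{m=1}^{j-1}t_mt_{j-m})$ and $\Gamma=16d\Lambda^2$. By induction, every partial sum of $\sum_jt_j\Gamma^{-j}$ is at most $1/(2\Lambda)$, because
$$\Lambda\Big(\frac1{8\Lambda^2}+\frac1{4\Lambda^2}\Big)\le\frac1{2\Lambda}.$$
So $t_j\le\Gamma^j$. Induction on (2), with $t_j$ as the constant, now gives the following for arbitrary inputs and any slot $m$:
$$\|\nabla T_j\|_\infty\le\Gamma^j\prod_i\|\delta_i\|_\infty,\qquad\max\{\|\nabla T_j\|_z,|T_j(z)|\}\le\Gamma^j\|\delta_m\|_z\prod_{i\ne m}\|\delta_i\|_\infty.\tag{6}$$

**The noiseless series is exact.** We have $\int\omega\nabla\tilde y=I+O(\varepsilon)$. By polar decomposition, a rotation within $O(\varepsilon)$ of the identity makes this matrix symmetric. Adding a translation, we obtain an isometry $S$ such that $u^*(z)=Sy(z)-z$ has
$$A(u^*)=0,\qquad t(u^*)=0,\qquad\|\nabla u^*\|_\infty\le C\varepsilon.$$
By (4) and Lemma 4, $u^*$ solves
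$$u=P\big[\tfrac12|\vec e|^2(\exp(2\delta^*)-1)-\tfrac12|\nabla u|^2\big].\tag{7}$$

Since $\|\delta^*\|_\infty\le C\varepsilon$, the series $u'=\sum_{j\ge1}T_j(\delta^*,\dots,\delta^*)$ converges absolutely. It solves (7), and $\|\nabla u'\|_\infty\le C\Gamma\varepsilon$. Subtracting the two equations gives
$$\|\nabla(u'-u^*)\|_\infty\le C\Lambda\Gamma\varepsilon\,\|\nabla(u'-u^*)\|_\infty.$$
As $\Lambda\Gamma\varepsilon=O(1/L)$, the gradients agree, and (7) then gives $u'=u^*$. The terms with $j>J$ total at most $CN(C\Gamma\varepsilon)^J\le1$.

**The noise.** Lemma 6 gives $\|M\xi_g\|_\infty\le C\sigma L$, and hence $\|\delta_g\|_\infty\le C\varepsilon$, for all $g$ with probability at least $1-n^{-10}$. By multilinearity,
$$T_j(\delta_1,\dots,\delta_j)-T_j(\delta^*,\dots,\delta^*)=\sum_{m=1}^jT_j(\delta_1,\dots,\delta_{m-1},\ \beta+M\xi_m,\ \delta^*,\dots,\delta^*).$$
Fix $z,j,m$, and condition on $\delta_1,\dots,\delta_{m-1}$ having norm at most $C\varepsilon$. By (6), each coordinate of the $m$-th summand at $z$ equals
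$$\Gamma^j(C\varepsilon)^{j-1}\sum_ew_e(\beta+M\xi_m)_e,\qquad|w_e|\le\langle z-e\rangle^{1-d},$$
with $w$ independent of $\xi_m$.

The bias satisfies $|\sum_ew_e\beta_e|\le C$. By (5), $|(M^{\mathsf T}w)_e|\le CL\langle z-e\rangle^{2-d}$, so
$$\|M^{\mathsf T}w\|_2\le CL\big(\sqrt L+N^{2-d/2}\big).$$
Lemma 6 bounds the random part by $C\sigma L^2(1+N^{2-d/2})$. Take a union bound over $z,j,m$ and the coordinates. The theorem follows from $\sum_jj\Gamma^j(C\varepsilon)^{j-1}\le C\Gamma$ and $\sigma L^2\le1$. ∎

### A.3 Proof of Theorem 1

**Step 0: preliminaries.** Extend the sample to an infinite independent sequence. The anchors and the probe groups are then independent Poisson processes. Their total size exceeds $n$ with exponentially small probability.

We analyze Steps 1–5 of the algorithm as if complete orderings were available. With probability at least $1-n^{-10}$, every actual list includes all points within distance $c\rho$, and none beyond $C\rho$. Choosing $c_*$, and $c_1$ below, small enough ensures that these steps read only that part of the orderings.

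For $x\in\Omega$, let $\operatorname{dep}(x)$ be the distance to $\partial\Omega$. This function is concave. Put $V_x(t)=\operatorname{vol}(B(x,t)\cap\Omega)$. Convexity gives $V_x(t)\asymp t^d$ for $t\le1$, and
$$V_x(st)\le s^dV_x(t)\qquad(s\ge1).\tag{8}$$
Chernoff bounds show that, with probability at least $1-n^{-10}$:

- every point of $\Omega$ is within $\theta\rho$ of an anchor;
- for every anchor $a$ and all $t\asymp\rho$, the ball $B(x_a,t)$ contains $(1+o(1))\lambda\rho^{-d}f(x_a)V_{x_a}(t)$ anchors.

We condition on such anchors. Write $\operatorname{rk}(a,b)$ for the rank of $b$ among the anchors in the ordering of $a$.

**Step 1: finding the interior.** Let $m=\lceil c_1\lambda\rceil$ and $c_0=1/(300\kappa^2)$. An anchor $a$ *passes* if, for every $b$ with $m/2\le\operatorname{rk}(a,b)\le m$, some anchor $b'$ satisfies
$$\operatorname{rk}(a,b')\le\operatorname{rk}(a,b),\qquad\operatorname{rk}(b,b')\ge(2-c_0)^d\operatorname{rk}(b,a).$$
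Anchors of depth at least $C\rho$ pass: take $x_{b'}$ near the reflection of $x_b$ through $x_a$, slightly closer to $x_a$.

Conversely, suppose $a$ passes and has depth $D\le1/\kappa$. Let $\nu$ be the outer normal at a nearest boundary point, so that $(x-x_a)\cdot\nu\le D$ on $\Omega$. The unit vector from $x_a$ toward $-\nu/\kappa$ has inner product at most $-1/(2\kappa)$ with $\nu$. By (8), there is an anchor $b$ near this ray with rank in $[m/2,m]$ and
$$(x_b-x_a)\cdot\nu\le-\frac t{3\kappa},\qquad t=|x_b-x_a|\asymp\rho.$$
By (8) again, its partner has $|x_{b'}-x_b|\ge(2-2c_0)t$. The parallelogram law gives $|x_b+x_{b'}-2x_a|\le\sqrt{8c_0}\,t$. Therefore $D\ge(x_{b'}-x_a)\cdot\nu\ge t/(6\kappa)\ge c\rho$.

Join each anchor to its $m$ nearest anchors, and let $\operatorname{hop}(a)$ be the graph distance to the failing anchors. Failing anchors lie within $C\rho$ of the boundary, and occur near every boundary point. Hence
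$$1+\operatorname{hop}(a)\asymp1+\operatorname{dep}(x_a)/\rho.$$
Thresholding $\operatorname{hop}$ at four increasing constants gives sets $\mathcal A_1\supset\dots\supset\mathcal A_4$ with these properties:

- anchors in $\mathcal A_1$ have depth at least $\rho$;
- $\mathcal A_4$ contains all anchors of depth at least $C\rho$;
- every anchor within $\rho$ of the convex hull of $\mathcal A_{j+1}$ belongs to $\mathcal A_j$.

The last property uses concavity of the depth. Let $a_0$ maximize $\operatorname{hop}$. Its depth is at least a constant.

**Step 2: the counts.** Call a pair $a,b\in\mathcal A_1$ a *link* if both $\operatorname{rk}(a,b)$ and $\operatorname{rk}(b,a)$ lie in $[c_*^d\lambda/C_1,\ C_1c_*^d\lambda]$. Choose $C_1$ large and then $c_*$ small. Links then have length $\asymp h$ and less than $\rho$. They include all pairs in $\mathcal A_1$ with
$$\tfrac12\exp(-\kappa)\le|x_a-x_b|/h\le3d\exp(\kappa).$$

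For a link, $Z_g(a,b)$ is Poisson with mean
$$\mu=n_1v_d|x_a-x_b|^df(x_a)\big(1+O(\rho^2)\big)\asymp k/L,$$
because the linear term of $f$ integrates to zero over a ball. From $H(j)=\int_0^1(1-t^j)/(1-t)\,dt$ we obtain
$$\mathbb EH(Z_g)=\int_0^\mu\frac{1-\exp(-s)}s\,ds=\log\mu+\gamma+O(\exp(-\mu)).$$
The deviation of $Y_g$ from its mean exceeds $CL/\sqrt k$ with probability at most $n^{-20}$. Clip it at that level and recenter. By Cauchy–Schwarz, the recentering is $O(n^{-5})$. So, with probability at least $1-n^{-10}$, for all links and groups,
$$Y_g(a,b)=\log\frac{|x_a-x_b|}h+\varphi(x_a)+b_{ab}+\xi_g(a,b).\tag{9}$$
Here $b_{ab}=O(\rho^2)$ is deterministic. The variable $\xi_g(a,b)$ is centered, is bounded by $\sigma=CL/\sqrt k$, and depends only on group $g$ inside $B(x_a,\rho)$.

**Step 3: a rough density estimate.** For $a\in\mathcal A_2$, compute the unit flow $w$ from $a_0$ to $a$ on the links that minimizes
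$$\|w\|_2^2+\rho\|w\|_1.$$

The minimum is at most $CL$. To see this, pick a uniform point in a ball of small constant radius around $x_{a_0}$, conditioned to be at constant distance from both $x_{a_0}$ and $x_a$. Follow the two segments through it, in steps of length between $h$ and $2h$, rounding to anchors. The path has $O(N)$ links. A cube of side $\rho$ at distance $j\rho$ from $\{x_{a_0},x_a\}$ is visited with probability $O((1+j)^{1-d})$, and at most $O(1)$ times. The average of these paths has the claimed cost.

Orient each link once and define
$$F(a)=\sum_{(b,b')}w_{bb'}\big[Y_0(b',b)-Y_0(b,b')\big].$$
The distance terms in (9) cancel, and the density terms telescope. A cube of side $\rho$ meets $O(\lambda^2)$ links. By Lemma 6, with probability at least $1-n^{-10}$, for all $a\in\mathcal A_2$,
$$\psi(a):=\varphi(x_a)-\varphi(x_{a_0})-F(a)=O(L\rho+\sigma\lambda L)=O(\theta).\tag{10}$$

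From now on we use the rescaled points $y_a=x_a\exp(\varphi(x_{a_0}))/h$, and measure depth in the same units. On links within $\mathcal A_2$,
$$\exp\big(Y_0(a,b)-F(a)\big)=(1+O(\theta))|y_a-y_b|.$$

**Step 4: a rough embedding.** Let $D$ be the shortest-path distance on $\mathcal A_2$ with these estimated lengths. For $a,b\in\mathcal A_3$ with $|y_a-y_b|\ge1$, subdividing the segment gives $D(a,b)=(1+O(\theta))|y_a-y_b|$. Closer pairs have $D=O(1)$.

Fix $a\in\mathcal A_3$ and $1/\varepsilon\le R\le CN$. On the set $\{b\in\mathcal A_3:D(a,b)\le R\}$, all squared distances are thus known to within $C\theta R^2$. By convexity, this set is $O(\theta)$-dense in some ball of radius $cR$.

Choose $b_1,\dots,b_d$ in the set to maximize the determinant of the estimated Gram matrix $\hat G$ of the vectors $y_{b_j}-y_a$. Its eigenvalues are $\asymp R^2$. Let $\hat g(b)$ be the vector of estimated inner products of $y_b-y_a$ with these vectors. The *chart* $b\mapsto\hat G^{-1/2}\hat g(b)$ then equals an orthogonal image of $y_b-y_a$, up to error $C\theta R$.

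Start from one chart that contains all of $\mathcal A_3$, and rotate the $y_a$ to agree with it. For each $a$, recenter that chart at $a$. Then halve $R$ repeatedly until $R\asymp1/\varepsilon$, aligning each chart with its predecessor by orthogonal least squares on its $d$ base points. Each alignment adds $O(\theta)$ to the error of the orthogonal matrix, and there are $O(L)$ alignments. The last chart gives vectors
$$v_{ab}=y_b-y_a+O(\varepsilon)$$
for all links in $\mathcal A_3$.

By linear programming, find $X^0$ with $X^0_{a_0}=0$ and $\|X^0_b-X^0_a-v_{ab}\|_\infty\le C\varepsilon$ on these links. A translate of $y$ is feasible. Summing along segments shows that $p_a=X^0_a-y_a$ satisfies
$$|p_a-p_b|\le C\varepsilon(1+|y_a-y_b|),\qquad a,b\in\mathcal A_4.\tag{11}$$

**Step 5: the lattice.** Call $z\in\mathbb Z^d$ *occupied* if some $a\in\mathcal A_4$ has $|X^0_a-z|\le C\varepsilon$, and choose one such anchor as $a(z)$. Let $B_0=B(0,cN)$ with $c$ small. Call $z$ *safe* if all lattice points within distance $d$ of $\operatorname{conv}(\{z\}\cup B_0)$ are occupied. Let $U$ be the union of the interiors of these hulls over all safe $z$.

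We check that safe points cover the domain. Define, coordinate by coordinate,
$$\bar p(y)=\min_{a\in\mathcal A_4}\big(p_a+C\varepsilon|y-y_a|\big).$$
This function is $O(\varepsilon)$-Lipschitz, and $\bar p(y_a)=p_a+O(\varepsilon)$ by (11). Thus $\Pi=\mathrm{id}+\bar p$ is a bijection of $\mathbb R^d$, and $\Pi^{-1}-\mathrm{id}$ is $O(\varepsilon)$-Lipschitz. A lattice point is occupied whenever its preimage has depth at least $C$.

The set $\Pi^{-1}B_0$ has depth at least $c'N$. For $|z|\le CN$, $w\in B_0$ and $t\in[0,1]$,
$$\Pi^{-1}\big((1-t)z+tw\big)=(1-t)\Pi^{-1}z+t\Pi^{-1}w+O(\varepsilon tN).$$
If $\Pi^{-1}z$ lies in the domain, concavity shows that this point has depth at least $(1-t)\operatorname{dep}(\Pi^{-1}z)+tc'N/2$. So $z$ is safe once $\Pi^{-1}z$ has sufficiently large constant depth. In particular, every point of $\Omega$ is within $C\rho$ of a selected anchor, in the original units.

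The set $U$ is admissible, and every point of $\mathcal Z$ is occupied. By (11), $y(z)=y_{a(z)}$ satisfies $\nabla_ey=\vec e+O(\varepsilon)$. Hence every $e\in\mathcal E$ corresponds to a link.

**Step 6: conclusion.** Steps 1–5 used only the anchors and group $0$, so we condition on these. Regard $\psi$ from (10) as a function on $\mathcal Z$, and put $\bar\psi=\int\omega\tilde\psi=O(\theta)$. By (9), for $e=(z,z')$,
$$G_g(e)=\log|\nabla_ey|+\psi(z)+b_e+\xi_g(e).$$
Insert this into (1) and apply Lemma 4. We get
$$\delta_g(e)=\log\frac{\exp(\bar\psi)\,|\nabla_ey|}{|\vec e|}+\beta_e+(M\xi_g)_e,$$
where $\|\beta\|_\infty\le CN\rho^2=C/N$ and $|M(e,e')|\le C\langle e-e'\rangle^{1-d}$.

Theorem 5 therefore applies to $\exp(\bar\psi)y$. One lattice unit has true length $\asymp\rho$. Since $\rho^{d/2}=\sqrt{k/n}$, the selected anchors have error at most
$$C\rho L^2\Big(1+\frac{L^3}{\sqrt k}N^{2-d/2}\Big)\le CL^5\Big(\rho+\frac1{\rho\sqrt n}\Big).$$
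Every other point is $O(1)$ steps from a selected anchor in the nearest-neighbor graph, so the output step adds $O(\rho)$. The failure probabilities sum to less than $n^{-2}$. ∎

## Appendix B. Proof of the Minimax Lower Bound (Theorem 2)

We deform the sample by a Möbius map. This reverses some near ties. We then reproduce the same reversals by tiny motions that barely change the law of the original sample.

**The hypotheses.** Let $f_0$ be uniform on the unit ball. Fix a unit vector $v$ and put
$$Q(y)=\tfrac12|y|^2v-(v\cdot y)y,\qquad W(y)=\tfrac12v+Q(y).$$
The field $W$ is tangent to the unit sphere, so its flow $\Psi_s$ preserves the ball. Let $f_s$ be the image of $f_0$ under $\Psi_s$. For $s\in[0,1]$ it belongs to $\mathcal F$, provided $\kappa_0(d)$ is large. For any point $o$,
$$W(y)-Q(y-o)=W(o)+\big(vo^{\mathsf T}-ov^{\mathsf T}-(v\cdot o)I\big)(y-o).\tag{12}$$
The right side is an infinitesimal similarity.

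Let $\mathcal D(x)$ be the enlarged data of Theorem 2. A *comparison* $\alpha$ consists of two distinct index pairs $\{i,j\}$ and $\{l,m\}$. It involves $|\alpha|\in\{3,4\}$ points, and its outcome is the sign of
$$q_\alpha=|x_i-x_j|^2-|x_l-x_m|^2.$$
Under any $f_s$, for an index $i$ of $\alpha$, a set $E$, and $b,\zeta>0$,
$$\mathbb P\big(x_i\in E,\ \operatorname{diam}\alpha\le b,\ |q_\alpha|\le\zeta\big)\le C\operatorname{vol}(E)\,b^{d(|\alpha|-1)}\,\zeta/b^2.\tag{13}$$
Indeed, some index other than $i$ occurs in only one of the two pairs. Given the remaining points, that point is confined to a shell of volume $O(b^{d-2}\zeta)$.

**Near ties form small clusters.** Let $r=C_0\rho$ with $C_0$ large, and let $t=k^{-5}$. Choose smooth weights $w_\alpha(x)\in[0,1]$ with $|\nabla w_\alpha|\le C/(tr)$ such that:

- $w_\alpha=1$ if $\operatorname{diam}\alpha\le r$ and $|q_\alpha|\le tr^2$;
- $w_\alpha=0$ if $\operatorname{diam}\alpha\ge2r$ or $|q_\alpha|\ge2tr^2$.

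A *cluster* is a connected component of the hypergraph of comparisons with $w_\alpha>0$. Put $R=CrL$. Let $\mathcal G$ be the event that all $k$-th neighbor distances are at most $r/4$, all clusters have diameter at most $R$, and each ball $B(x_i,R)$ contains at most $k^C$ points. We claim that
$$\mathbb P(\mathcal G^c\mid\text{any four specified points})\le n^{-30}.\tag{14}$$

Chernoff bounds handle the first and last conditions. For the second, follow a path of comparisons across a cluster of diameter greater than $R$. Starting from the first comparison, repeatedly jump to the one just after the last comparison that shares an index with the current one. This yields at least $5\lceil L\rceil+4$ pairwise disjoint comparisons, with consecutive ones within distance $Cr$. Some run of $\lceil L\rceil$ of them avoids the four specified points. By (13), the expected number of such runs is at most
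$$n(Ck^4t)^{\lceil L\rceil}=n(C/k)^{\lceil L\rceil}.$$
This proves (14).

**The local term.** Under $f_0$, shift $x_1$ by $\tau v$, where $\tau=cr/k^3$, and call the result $x'$. By (13) and (14), the data change with probability at most $Ck^3\tau/r+o(1)\le1/10$. The laws of $x$ and $x'$ differ by $O(\tau)$ in total variation.

Suppose one output has loss at most $\delta\le\tau$ for both samples. Then some similarity maps each $x_i$ to within $C\delta$ of $x_i'$. With high probability the unchanged points are $C\rho$-dense in the ball, so this similarity is within $C\delta$ of the identity there. Hence $\tau\le C\delta$. It follows that
$$\mathcal R_{n,k}\ge c\rho/k^3.\tag{15}$$
For $d\ge4$ we have $\Delta\le2\rho$, and the proof is complete. Assume from now on that $d\in\{2,3\}$.

**A compensating motion.** Given $x$, activate each comparison independently with probability $w_\alpha(x)$. Let $o_i$ be the position of the lowest-indexed point in the active component of $i$.

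Call the points within $r^2$ of the sphere the *boundary layer*. Take a smooth cutoff $\chi\in[0,1]$ that vanishes near the sphere, equals $1$ outside the layer, and has $|\nabla\chi|\le C/r^2$. Define
$$V_i(x)=\chi(x_i)\,\mathbb E_{\rm act}\,Q(x_i-o_i).$$
This field is smooth, since the expectation is a polynomial in the weights and the positions.

Let $x\sim f_s^{\otimes n}$. We let $\tau\downarrow0$ with $n$ fixed; the remainders $O_n(\cdot)$ below are uniform in $s$.

*Claim 1. The total variation distance between the laws of $x$ and $x+\tau V(x)$ is at most $\tau k^Cr\sqrt n+O_n(\tau^2)$.*

For small $\tau$, the map $x\mapsto x+\tau V(x)$ is a diffeomorphism of the product of balls. By change of variables, the distance is at most $\tau\mathbb E|Z|+O_n(\tau^2)$, where
$$Z=\sum_i\big(\operatorname{div}_iV_i+V_i\cdot\nabla\log f_s(x_i)\big).$$
Integrate by parts twice. There are no boundary terms, because $V_i$ vanishes when $x_i$ is near the sphere. This gives
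$$\mathbb EZ^2=\mathbb E\sum_{i,j}\operatorname{tr}(\partial_jV_i\,\partial_iV_j)-\mathbb E\sum_iV_i^{\mathsf T}\nabla^2\log f_s(x_i)V_i\le\sum_{i,j}\mathbb E\|\partial_jV_i\|_F^2+C\sum_i\mathbb E|V_i|^2.$$

On $\mathcal G$ we have $|V_i|\le CR^2$. A vanishing weight has zero gradient, so $\partial_jV_i=0$ unless $j$ is in the cluster of $i$. That cluster has at most $k^C$ points and comparisons. Therefore
$$\|\partial_jV_i\|_F\le k^C\big(r+\mathbf 1\{x_i\text{ is in the boundary layer}\}\big).$$
The layer has probability $O(r^2)$. Off $\mathcal G$, all these derivatives are at most $n^8$, and (14) makes their contribution negligible. Thus $\mathbb EZ^2\le k^Cnr^2$, which proves the claim.

*Claim 2. $\ \mathbb P\big(\mathcal D(\Psi_\tau x)\ne\mathcal D(x+\tau V(x))\big)\le\tau k^Cnr^3+O_n(\tau^2)$.*

Put $Y_i=W(x_i)-V_i(x)$. If the data differ, some $q_\alpha$ has different signs at the two configurations. For that comparison,
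$$|q_\alpha(\Psi_\tau x)|\le\tau|\nabla q_\alpha\cdot Y|+O_n(\tau^2).\tag{16}$$
On $\mathcal G$ we may take $\operatorname{diam}\alpha\le r$. Since $q_\alpha(x)=O(\tau)$, we then have $w_\alpha(x)=1$, so all points of $\alpha$ always share the same $o_i$. We distinguish three cases, applying (13) to $\Psi_\tau x$ in each.

1. *$\mathcal G$ holds and $\alpha$ avoids the layer.* By (12), $Y$ acts on $\alpha$ as an infinitesimal similarity. So $|\nabla q_\alpha\cdot Y|\le2|q_\alpha|=O(\tau)$, and (16) has probability $O_n(\tau^2)$.
2. *$\mathcal G$ holds and $\alpha$ meets the layer.* The cutoff adds at most $CrR^2$ to $|\nabla q_\alpha\cdot Y|$. Summing (13) over $\alpha$ gives probability at most $Cnr^2k^3\cdot\tau R^2/r+O_n(\tau^2)$.
3. *$\mathcal G$ fails.* Here (16) implies $|q_\alpha(\Psi_\tau x)|\le C\tau$, an event that depends only on the points of $\alpha$. By (13) and (14), the total probability is $O(\tau n^{-26})$.

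Adding the three bounds proves the claim.

**Reduction to testing.** For $d\le3$ we have $r^2\sqrt n\le Ck$. The two claims therefore show that the laws of $\mathcal D$ under $f_s$ and $f_{s+\tau}$ differ by at most $\tau k^C\rho\sqrt n+O_n(\tau^2)$. Sum over a partition of $[0,\eta]$ and let its mesh tend to zero. For
$$\eta=\frac{k^{-C'}}{\rho\sqrt n}$$
with $C'$ large, the laws of $\mathcal D$ under $f_0$ and $f_\eta$ are within $1/4$ in total variation.

If $\eta\le C''\rho$ for a large constant $C''$, then (15) already proves the theorem. Otherwise consider the similarity-invariant statistic
$$\operatorname{sh}(x)=\frac{\max_i|x_i-\bar x|}{\max_{i,j}|x_i-x_j|},$$
where $\bar x$ is the sample mean. The mean of $f_\eta$ is
$$\eta\,\mathbb E_{f_0}W+O(\eta^2)=\frac d{d+2}\eta v+O(\eta^2).$$
With probability $1-o(1)$, the sample is $C\rho$-dense in the ball, and $\bar x$ is within $C\rho$ of its expectation. Hence
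$$\operatorname{sh}(x)\le\tfrac12+C\rho\ \text{ under }f_0,\qquad\operatorname{sh}(x)\ge\tfrac12+c\eta-C\rho\ \text{ under }f_\eta.$$

An estimate with loss at most $c'\eta$ determines $\operatorname{sh}(x)$ to within $Cc'\eta$. For small $c'$, it therefore distinguishes the two hypotheses. The two error probabilities of any test sum to at least $3/4$, so $\mathcal R_{n,k}\ge c\eta$. Together with (15), this proves Theorem 2. ∎

## Appendix C. Hoeffding's Inequality with Finite Range of Dependence

**Lemma 6.** *Let $\xi_e$ be centered random variables, bounded by $\sigma$ and attached to points of $\mathbb R^d$. Suppose that families attached to sets at distance greater than a fixed constant are independent. For deterministic weights $w_e$, with probability at least $1-n^{-20}$,*
$$\Big|\sum_ew_e\xi_e\Big|\le C\sigma\sqrt L\,\Big[\sum_Q\Big(\sum_{e\in Q}|w_e|\Big)^2\Big]^{1/2},$$
*where $Q$ ranges over a partition into unit cubes.*

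*Proof.* Color the cubes with $O(1)$ colors so that the sums over cubes of one color are independent. Apply Hoeffding's inequality to each color and add the bounds. ∎
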